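# Sharp Bounds on the Spectral Information Created from Noise by Type-II Learning in Bayesian M/EEG Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear-Gaussian source imaging, the squared singular values $\kappa_i$ of the noise-whitened, prior-standardized forward operator measure how strongly the data constrain each source direction. Under Type-II learning, the prior is fitted to the same data, so these values are random. We determine how large they can become when the measurements contain only noise of known covariance.

For $M$ sensors, $N\ge M$ candidate sources and $T$ time samples, let $\Delta=M\min\{\log(eN/M),M,T\}/T$. The worst case of $\log(1+\kappa_1)$ over all lead fields has order $\Delta+\sqrt\Delta$. If $1\ll\log(N/M)\ll\min\{M,T\}$ and $\Delta\to\infty$, the worst case is
$$\kappa_1=(N/M)^{(2+o(1))M/T}.$$
It is attained at the global evidence maximum for a random lead field with one highly sensitive sensor. The upper bounds follow from a maximal inequality for the evidence that requires no assumption on the lead field.

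Thus, noise alone can produce directions that appear almost perfectly informed. Unless the source grid is exponentially large, of order $M\log(eN/M)$ time samples are necessary and sufficient to exclude spurious values $\kappa_i>1$ for every lead field.

## 1. Introduction

Distributed magneto- and electroencephalographic (M/EEG) source imaging is based on the model
$$\mathbf Y=\mathbf L\mathbf X+\mathbf E,$$
in which a lead field $\mathbf L\in\mathbb R^{M\times N}$ maps $N$ source time courses to $M$ noisy sensors at $T$ time points. Sparse Bayesian learning, also called $\gamma$-MAP, gives each source a Gaussian prior with its own variance and selects these variances by maximizing the evidence [1, 2].

Once the variances are fixed, the eigenvalues $\kappa_i$ of the prior-preconditioned data-misfit Hessian determine the update from prior to posterior covariance [3, 4]. Huseynov and Haufe [5] use this spectrum to decompose the M/EEG posterior covariance exactly, and propose the $\kappa_i$ as *spectral markers*. In their $\gamma$-MAP experiment, ten directions with very large markers correspond to the ten simulated sources. An eleventh direction, dominated by a spurious source, has $\kappa_{11}=0.656$. This suggests that the markers separate genuine components from components fitted to noise. It also raises the question studied here: **how large a marker can evidence maximization produce when there is no source at all?**

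Earlier work on noise fitting in sparse Bayesian learning mostly concerns individual coordinates. The dependence of the evidence on a single variance is explicit [6]. It yields false-inclusion probabilities for orthogonal designs [7, 8] and pruning thresholds under near-orthogonality assumptions [9]. Exact null distributions of the likelihood ratio are known for one variance component [10]. More recently, Xiao and Slock [11] obtained a null law for a typical coordinate under independent Gaussian sensing, assuming regular stationary branches with bounded variances. These results do not determine the extreme markers, which combine many correlated coordinates.

The closest result known to us concerns a different covariance model. Soloff, Guntuboyina and Jordan [12, Theorem 5] study Gaussian maximum likelihood under nonnegative partial correlations. On white noise, that estimator has top eigenvalue at least $1+cM/\sqrt T$ with high probability, which far exceeds the top eigenvalue of the sample covariance. The observation that a cone constraint can inflate the leading eigenvalue is therefore theirs. For Type-II learning, we show that the inflation can be exponential, and we determine its worst-case size.

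Our contributions are as follows. First, we prove a finite-sample maximal inequality for the evidence, valid for every lead field and without a bound on the source variances. Second, we deduce upper bounds for all fitted markers. Third, we show how one sensitive sensor converts evidence gained by overfitting the other sensors into spectral information, and obtain the exact exponent of the largest marker. For example, if $T=M$ and $N=M^2$, the largest sample eigenvalue tends to $4$, whereas $\kappa_1$ can reach $M^{2+o(1)}$. Finally, we show that the upper bound for $\log(1+\kappa_1)$ has the correct order in every regime of $(M,N,T)$.

## 2. Bayesian M/EEG source model

### 2.1 Forward model and noise whitening

The sensor-noise covariance is assumed known and positive definite. We whiten by it and continue to write $\mathbf L$ and $\mathbf y(t)$ for the whitened quantities. The working model is
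$$\mathbf y(t)\mid\boldsymbol\gamma\sim\mathcal N(\mathbf 0,\mathbf C),\qquad \mathbf C:=\mathbf I+\mathbf K,\qquad \mathbf K:=\mathbf L\operatorname{diag}(\boldsymbol\gamma)\mathbf L^{\mathsf T},$$
independently for $t=1,\dots,T$, with $\boldsymbol\gamma\in\mathbb R_+^N$. Every real matrix is admitted as a lead field, and it is chosen independently of the data.

Except in Remark 3.4, the measurements are *noise only*, that is, independent $\mathcal N(\mathbf 0,\mathbf I)$ vectors. We write
$$\mathbf S:=T^{-1}\mathbf Y\mathbf Y^{\mathsf T},\qquad \mathbf W:=\mathbf S-\mathbf I,\qquad n:=\min\{M,N\}.$$
We use the standard operator-norm estimate [13, Theorem 4.6.1]: with probability at least $1-2e^{-M}$,
$$\|\mathbf W\|\le C_0\big(\sqrt{M/T}+M/T\big),\tag{2.1}$$
where $C_0$ is an absolute constant.

### 2.2 Spectral markers

The nonzero eigenvalues of $\mathbf K$ are the *spectral information values* of [5]. We list the $n$ largest eigenvalues as $\kappa_1\ge\dots\ge\kappa_n\ge0$. The *variance-reduction fractions* $\rho_i=\kappa_i/(1+\kappa_i)$ are the corresponding eigenvalues of $\mathbf R:=\mathbf I-\mathbf C^{-1}$. Put $\omega_i:=\log(1+\kappa_i)$ and
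$$\psi(\rho):=-\log(1-\rho)-\rho,\qquad \varphi(\omega):=\psi(1-e^{-\omega})=\omega-1+e^{-\omega}.$$
Two summaries of the spectrum will be used:
$$D(\boldsymbol\gamma):=\log\det\mathbf C=\sum_i\omega_i,\qquad \Psi(\boldsymbol\gamma):=\sum_i\psi(\rho_i)=\sum_i\varphi(\omega_i).$$

The series $\psi(\rho)=\sum_{k\ge2}\rho^k/k$ gives
$$\psi(\rho)\ge\rho^2/2,\qquad \psi(\theta\rho)\le\theta^2\psi(\rho)\quad(0\le\theta\le1).\tag{2.2}$$
For $\omega\ge0$, we also have
$$\omega-1\le\varphi(\omega)\le\min\{\omega,\omega^2/2\},\qquad \omega\le\varphi(\omega)+\sqrt{2\varphi(\omega)},\tag{2.3}$$
and maximization over $\omega$ gives
$$s\omega-\varphi(\omega)\le s+(1-s)\log(1-s)\le\frac{s^2}{2(1-s)}\quad(0\le s<1).\tag{2.4}$$

### 2.3 Type-II learning and the evidence gain

Define the *evidence gain* over the empty model by
$$g(\boldsymbol\gamma):=\frac2T\log\frac{p(\mathbf Y\mid\boldsymbol\gamma)}{p(\mathbf Y\mid\mathbf 0)}=\operatorname{tr}(\mathbf R\mathbf S)-D=\operatorname{tr}(\mathbf R\mathbf W)-\Psi.\tag{2.5}$$
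A *Type-II estimate* $\widehat{\boldsymbol\gamma}$ is a global maximizer of $g$. Zero columns of $\mathbf L$ have no effect and can be discarded. A maximizer then exists, because $g\le\operatorname{tr}\mathbf S-D\to-\infty$ as $\|\boldsymbol\gamma\|\to\infty$.

Our upper bounds need only $g(\boldsymbol\gamma)\ge0$. They therefore also cover local optimizers, pruned and refitted models, and single-scale priors, whenever the fitted model has at least the evidence of the empty one.

## 3. Spectral information under noise-only measurements

### 3.1 Uniform control of the evidence

The first result bounds the evidence gain by a multiple of the log-determinant, simultaneously for all source variances.

**Theorem 3.1 (Maximal inequality for the evidence).** *Let $0<\theta<1$, $\ell\ge1$ and $x>0$, and put*
$$\sigma:=\frac{2}{1-\theta}\sqrt{\frac\ell T},\qquad a:=\sigma+\frac{\sigma^2}{\theta}.$$
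*For every lead field, with probability at least $1-e^{-x}$, all $\boldsymbol\gamma\in\mathbb R_+^N$ satisfy*
$$g+(1-\theta)\Psi\le aD+\frac{2}{\theta T}\Big(\frac{Ne^{-\ell}}{\theta}+x\Big).\tag{3.1}$$
*For $\theta=1/2$, this reads*
$$g+\tfrac12\Psi\le\Big(4\sqrt{\ell/T}+32\,\ell/T\Big)D+\frac{8Ne^{-\ell}+4x}{T}.\tag{3.2}$$

*Proof.* We may assume that all columns $\mathbf L_j$ are nonzero. Put
$$p:=\theta a,\qquad b:=(1-\theta)p,\qquad m:=\theta^2+p.$$
Since $p=\theta\sigma+\sigma^2$, we have $p^2\ge\sigma^2m$, and hence $Tb^2/(4m)\ge\ell$. Define
$$Z(\boldsymbol\gamma):=\theta\operatorname{tr}(\mathbf R\mathbf S)+\log\det(\mathbf I-\theta\mathbf R).$$
Gaussian integration gives $\mathbb E\,e^{TZ/2}=1$ for each fixed $\boldsymbol\gamma$. By (2.2) and (2.5),
$$Z=\theta\operatorname{tr}(\mathbf R\mathbf W)-\sum_i\psi(\theta\rho_i)\ge\theta\big[g+(1-\theta)\Psi\big].\tag{3.3}$$

*Sequential coordinates.* Let $\mathbf C_j:=\mathbf I+\sum_{i\le j}\gamma_i\mathbf L_i\mathbf L_i^{\mathsf T}$ and
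$$u_j:=\log\frac{\det\mathbf C_j}{\det\mathbf C_{j-1}}=\log\big(1+\gamma_j\mathbf L_j^{\mathsf T}\mathbf C_{j-1}^{-1}\mathbf L_j\big).$$
The map $\boldsymbol\gamma\mapsto\mathbf u$ is a triangular homeomorphism of $\mathbb R_+^N$. It does not depend on the data, and $\sum_ju_j=D$. For $0\le j\le N$, set
$$F_j:=\exp\Big\{\frac T2\big[Z-pD+b(u_1+\dots+u_j)\big]\Big\}.$$
We claim that, when all $\gamma_i$ with $i\ne j$ are fixed,
$$\sup_{\gamma_j\ge0}F_{j-1}\le\int F_j\,\mu(du_j),\qquad \mu:=\delta_0+e^{-\ell}\sqrt{Tm/\pi}\;du\quad\text{on }[0,\infty).\tag{3.4}$$

*One coordinate.* Since $Z\le\theta\operatorname{tr}\mathbf S$, the function $F_{j-1}$ tends to zero as $\gamma_j\to\infty$. It therefore attains its maximum at some $\gamma^*$. If $\gamma^*=0$, the atom of $\mu$ gives (3.4).

Suppose that $\gamma^*>0$, and evaluate $\mathbf C,\mathbf C_j,\mathbf R$ at $\gamma_j=\gamma^*$. Increasing this coordinate to $\gamma_j\ge\gamma^*$ increases $D$ and $u_j$ by
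$$s=\log\big(1+(\gamma_j-\gamma^*)\mathbf L_j^{\mathsf T}\mathbf C^{-1}\mathbf L_j\big),\qquad \nu=\log\big(1+(\gamma_j-\gamma^*)\mathbf L_j^{\mathsf T}\mathbf C_j^{-1}\mathbf L_j\big),$$
respectively. Because $\mathbf C_j\preceq\mathbf C$, we have $s\le\nu$.

By the Sherman–Morrison formula, $\mathbf R$ increases by $w\mathbf v\mathbf v^{\mathsf T}$, where
$$w:=1-e^{-s},\qquad \mathbf v:=\frac{\mathbf C^{-1}\mathbf L_j}{(\mathbf L_j^{\mathsf T}\mathbf C^{-1}\mathbf L_j)^{1/2}}.$$
Put $r:=\theta\,\mathbf v^{\mathsf T}(\mathbf I-\theta\mathbf R)^{-1}\mathbf v$. Since $\mathbf I-\theta\mathbf R\succeq\mathbf C^{-1}$ and $\mathbf v^{\mathsf T}\mathbf C\mathbf v=1$, we have $0\le r\le\theta$. The increment of $Z-pD$ is
$$\theta w\,\mathbf v^{\mathsf T}\mathbf S\mathbf v+\log(1-rw)-ps.$$
Its derivative vanishes at the interior maximum $s=0$, so $\theta\,\mathbf v^{\mathsf T}\mathbf S\mathbf v=r+p$. Substituting this identity and using (2.2) and (2.3), the increment becomes
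$$-\psi(rw)-p\,\psi(w)\ \ge\ -m\,\varphi(s)\ \ge\ -m\nu^2/2.$$
Since $u_j\ge\nu$, it follows that
$$\int_0^\infty F_j\,du_j\ge F_{j-1}(\gamma^*)\int_0^\infty e^{\frac T2(b\nu-m\nu^2/2)}d\nu\ge F_{j-1}(\gamma^*)\,e^{Tb^2/(4m)}\sqrt{\frac{\pi}{Tm}}.$$
This proves (3.4).

*All coordinates.* Let $H_j(u_1,\dots,u_j)$ be the supremum of $F_j$ over $\gamma_{j+1},\dots,\gamma_N$. It is measurable, being a supremum of continuous functions. The substitution between $\gamma_j$ and $u_j$ does not involve later coordinates, so (3.4) implies $H_{j-1}\le\int H_j\,\mu(du_j)$. Iterating gives
$$\sup_{\boldsymbol\gamma}F_0\le\int e^{TZ/2}\,e^{-T\theta p\sum_ju_j/2}\,\mu^{\otimes N}(d\mathbf u).$$
By Tonelli's theorem and $\sqrt m/p\le1/\sigma$,
$$\mathbb E\sup_{\boldsymbol\gamma}F_0\le\Big(1+\frac{2e^{-\ell}}{\theta\sigma\sqrt{\pi T}}\Big)^N\le\exp\big(Ne^{-\ell}/\theta\big).$$
Markov's inequality and (3.3) now yield (3.1). ∎

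**Remark 3.2.** Bounding a maximized fractional likelihood by a mixture is a familiar device in information-theoretic estimation [14, 15]. The rank-one calculation extends that of Faul and Tipping [6]. The additional ingredient is the inequality $s\le\nu$. It allows a single product measure in the coordinates $u_j$ to serve for every lead field, however correlated its columns are.

### 3.2 Upper bounds for the fitted spectrum

Define
$$\ell_*:=\min\{\log(eN/n),\,M,\,T\},\qquad \Delta:=\frac{n\ell_*}{T}.$$

**Theorem 3.3 (Marker bounds for arbitrary lead fields).** *For every $\varepsilon\in(0,1)$, there are constants $C,C'$, depending only on $\varepsilon$, such that for every lead field, with probability at least $1-\varepsilon$,*
$$\sup_{\boldsymbol\gamma}\big[g+\tfrac14\Psi\big]\le C\Delta.\tag{3.5}$$
*On this event, every $\boldsymbol\gamma$ with $g\ge0$ satisfies*
$$\sum_i\rho_i^2\le8C\Delta,\qquad \log(1+\kappa_j)\le C'\Big(\frac\Delta j+\sqrt{\frac\Delta j}\Big)\quad(1\le j\le n).\tag{3.6}$$

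*Proof.* Suppose first that $\ell_*\ge T/288^2$. If $\mathbf P$ projects orthogonally onto the range of $\mathbf L$, then $\mathbf 0\preceq\mathbf R\preceq\mathbf P$. Hence
$$g+\Psi=\operatorname{tr}(\mathbf R\mathbf W)\le\operatorname{tr}(\mathbf P\mathbf S).$$
The right side has mean at most $n\le288^2\Delta$, and Markov's inequality gives (3.5).

Suppose next that $\ell_*=M$, which forces $n=M$. By (2.2), $\|\mathbf R\|_F^2\le2\Psi$, so
$$g+\tfrac12\Psi\le\sqrt{2\Psi}\,\|\mathbf W\|_F-\tfrac12\Psi\le\|\mathbf W\|_F^2.$$
The right side has mean $M(M+1)/T\le2\Delta$, and (3.5) follows again.

In the remaining case, $\ell_*=\log(eN/n)<T/288^2$. Apply (3.2) with $\ell=\ell_*$ and $x=\log(1/\varepsilon)$. The coefficient of $D$ is at most $\bar a:=36\sqrt{\ell_*/T}\le1/8$. By (2.4) with $s=4\bar a$, we have $\bar aD\le\Psi/4+4n\bar a^2$. Therefore
$$g+\tfrac14\Psi\le4n\bar a^2+\frac{8n/e+4\log(1/\varepsilon)}{T}\le C\Delta.$$

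Finally, $g\ge0$ gives $j\varphi(\omega_j)\le\Psi\le4C\Delta$. Thus (3.6) follows from (2.2) and (2.3). ∎

**Remark 3.4.** A bound remains available when sources are present. Let the data follow the model with variances $\boldsymbol\gamma_0$, and let $\mathbf K(\boldsymbol\gamma_0)$ have rank $k$. Projecting off its range leaves noise-only data. Denote the gain for the projected lead field by $g_\perp$.

Factor the likelihood into the projected part and the conditional law of the other $k$ coordinates. Under any $\boldsymbol\gamma$, the conditional covariance is at least $\mathbf I$. Hence $g(\boldsymbol\gamma)\ge g(\boldsymbol\gamma_0)$ implies $g_\perp(\boldsymbol\gamma)\ge-D(\boldsymbol\gamma_0)-U/T$, where $U\sim\chi^2_{kT}$ is the quadratic term of the true conditional likelihood. Eigenvalue interlacing and (3.5) then give, with probability at least $1-\varepsilon$,
$$\sum_{i>k}\varphi(\omega_i)\le4\big(C\Delta+D(\boldsymbol\gamma_0)+U/T\big).$$
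We do not claim that the dependence on $\boldsymbol\gamma_0$ is sharp.

### 3.3 Conversion of evidence into spectral information

Let $\mathbf B\in\mathbb R^{d\times N}$ have unit columns. Add a sensor, indexed by $0$, that responds to every source with whitened gain $h>0$:
$$\mathbf L_{h,\mathbf B}:=\begin{bmatrix}h\mathbf 1^{\mathsf T}\\ \mathbf B\end{bmatrix},\qquad \zeta(\boldsymbol\gamma):=\log\big(1+h^2\|\boldsymbol\gamma\|_1\big).$$
Thus $e^\zeta$ is the model variance at sensor $0$. Before whitening, a large $h$ may simply reflect a small noise variance at that sensor. Let $g_{\mathbf B}$ be the evidence gain computed from the other $d$ sensors.

**Theorem 3.5 (Effect of one sensitive sensor).** *For the lead field $\mathbf L_{h,\mathbf B}$, any data and any $\boldsymbol\gamma$,*
$$g\ge g_{\mathbf B}-\zeta-\|\mathbf S\|.\tag{3.7}$$
*If $\mathbf B\boldsymbol\gamma=\mathbf 0$, then*
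$$g=g_{\mathbf B}+(1-e^{-\zeta})S_{00}-\zeta\ \ge\ g_{\mathbf B}-2\varphi(\zeta)-\tfrac12W_{00}^2.\tag{3.8}$$
*If $h^2=(e^\omega-1)/V$ with $\omega,V>0$, and $D(\boldsymbol\gamma)\ge2\delta V$ with $0<\delta\le1$, then*
$$\log(1+\kappa_1)\ge\zeta\ge\min\big\{\delta V,\ \max\{\delta\omega,\ \omega+\log\delta\}\big\}.\tag{3.9}$$

*Proof.* With $\mathbf C_{\mathbf B}:=\mathbf I+\mathbf B\operatorname{diag}(\boldsymbol\gamma)\mathbf B^{\mathsf T}$,
$$\mathbf C=\begin{bmatrix}e^\zeta&h(\mathbf B\boldsymbol\gamma)^{\mathsf T}\\ h\mathbf B\boldsymbol\gamma&\mathbf C_{\mathbf B}\end{bmatrix}.$$
Hence $1+\kappa_1\ge e^\zeta$. Fischer's determinant inequality gives
$$D\le\zeta+\log\det\mathbf C_{\mathbf B}\le\zeta+\|\boldsymbol\gamma\|_1.$$
Block inversion gives $\mathbf C^{-1}=\operatorname{diag}(0,\mathbf C_{\mathbf B}^{-1})+\mathbf v\mathbf v^{\mathsf T}$ for some vector $\mathbf v$. Since $\mathbf C^{-1}\preceq\mathbf I$, we have $\|\mathbf v\|\le1$. Substitution into (2.5) proves (3.7).

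If $\mathbf B\boldsymbol\gamma=\mathbf 0$, then $\mathbf C$ is block diagonal, which gives the identity in (3.8). With $\rho=1-e^{-\zeta}$, the contribution of sensor $0$ is $\rho W_{00}-\psi(\rho)$. By (2.2), this is at least $-W_{00}^2/2-2\psi(\rho)$.

Finally, $D\ge2\delta V$ forces either $\zeta\ge\delta V$ or $\|\boldsymbol\gamma\|_1\ge\delta V$. In the second case,
$$e^\zeta\ge1-\delta+\delta e^\omega\ge\max\{e^{\delta\omega},\delta e^\omega\}.$$
This proves (3.9). ∎

The evidence thus charges only the logarithm of the excess variance at sensor $0$. The next result shows how much evidence can be gained on the other sensors.

**Theorem 3.6 (Evidence gain of a random lead field).** *Let $\ell\to\infty$, $\ell=o(\min\{d,T\})$ and $N\ge de^\ell$, and put $\alpha:=2\sqrt{\ell/T}$. Let the columns of $\mathbf B\in\mathbb R^{d\times N}$ be independent and uniform on the unit sphere. For every fixed $\eta\in(0,1)$, with probability tending to one, some $\boldsymbol\gamma$ satisfies*
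$$\|\boldsymbol\gamma\|_1\le2\alpha d,\qquad g_{\mathbf B}(\boldsymbol\gamma)\ge(1-3\eta)\frac{2d\ell}{T}.$$

*Proof.* In this proof, $\mathbf S$ and $\mathbf W$ are $d\times d$. For distinct indices $i,j,k$,
$$\mathbb ES_{ij}^2=1/T,\qquad \operatorname{Var}(S_{ij}^2)\le9/T^2,\qquad \operatorname{Cov}(S_{ij}^2,S_{ik}^2)=2/T^3.$$
Entries with disjoint index pairs are independent, and $\mathbb EW_{ii}^2=2/T$. Chebyshev's and Markov's inequalities, together with (2.1), show that on events of probability tending to one,
$$\|\mathbf W\|_F=(1+o(1))\frac{d}{\sqrt T},\qquad \operatorname{tr}\mathbf W=o(\alpha d),\qquad \frac{\|\mathbf W\|}{\|\mathbf W\|_F}=O\big(\min\{d,T\}^{-1/2}\big).$$
We condition on such data. In particular, $\operatorname{tr}\mathbf S=(1+o(1))d$.

*A tilted distribution.* Put
$$\mathbf H:=2(1-\eta)\sqrt\ell\,\frac{\mathbf W}{\|\mathbf W\|_F},\qquad Q:=\mathcal N\big(\mathbf 0,(\mathbf I-\mathbf H)^{-1}\big).$$
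Then $\|\mathbf H\|\to0$. Let $f$ be the density of $Q$ relative to $\mathcal N(\mathbf 0,\mathbf I)$. Under $Q$, the quadratic form $\log f$ has mean
$$(1+o(1))\|\mathbf H\|_F^2/4=(1+o(1))(1-\eta)^2\ell$$
and variance $O(\ell)$. Hence $\mathcal E:=\{f\le e^{(1-\eta)\ell}\}$ satisfies $Q(\mathcal E)\to1$.

For $\mathbf z\sim Q$, we have $\|\mathbf z\|^2/d\to1$ in $L^2$. The variable $\mathbf z^{\mathsf T}\mathbf W\mathbf z$ has mean
$$\operatorname{tr}\mathbf W+(1+o(1))\operatorname{tr}(\mathbf H\mathbf W)=(1-\eta+o(1))\alpha d$$
and variance $O(d^2/T)=o(\alpha^2d^2)$. The matrix $\bar{\mathbf J}:=\mathbb E_Q[\mathbf z\mathbf z^{\mathsf T}1_{\mathcal E}]$ satisfies $\mathbf 0\preceq\bar{\mathbf J}\preceq(\mathbf I-\mathbf H)^{-1}$. Consequently,
$$\operatorname{tr}\bar{\mathbf J}=(1+o(1))d,\quad \operatorname{tr}(\bar{\mathbf J}\mathbf W)=(1-\eta+o(1))\alpha d,\quad \|\mathbf S^{1/2}\bar{\mathbf J}\|_F^2\le(1+o(1))d.\tag{3.10}$$

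*Realization by source variances.* Write the columns of $\mathbf B$ as $\mathbf z_j/\|\mathbf z_j\|$, with independent standard Gaussian vectors $\mathbf z_j$. Set
$$\gamma_j:=\frac\alpha N(f1_{\mathcal E})(\mathbf z_j)\|\mathbf z_j\|^2,\qquad \mathbf J:=\frac1N\sum_j(f1_{\mathcal E})(\mathbf z_j)\,\mathbf z_j\mathbf z_j^{\mathsf T}.$$
Then $\mathbf K=\alpha\mathbf J$ and $\mathbb E\mathbf J=\bar{\mathbf J}$. For any scalar or matrix function $\Phi$, the average $N^{-1}\sum_j(f1_{\mathcal E}\Phi)(\mathbf z_j)$ has total variance at most
$$\frac{e^{(1-\eta)\ell}}{N}\,\mathbb E_Q\|\Phi\|_F^2\le\frac{e^{-\eta\ell}}{d}\,\mathbb E_Q\|\Phi\|_F^2.$$
Apply this to $\|\mathbf z\|^2$, $\mathbf z^{\mathsf T}\mathbf W\mathbf z$ and $\mathbf S^{1/2}\mathbf z\mathbf z^{\mathsf T}$. Their second moments under $Q$ are $O(d^2)$, $O(\alpha^2d^2)$ and $O(d^2)$, respectively. It follows that (3.10) also holds for $\mathbf J$, in probability.

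In particular, $\bar\kappa:=\operatorname{tr}\mathbf K/d=\|\boldsymbol\gamma\|_1/d=(1+o(1))\alpha\to0$. Using $\mathbf R\succeq\mathbf K-\mathbf K^2$ and $\log\det(\mathbf I+\mathbf K)\le d\log(1+\bar\kappa)$, we obtain
$$\begin{aligned}g_{\mathbf B}&\ge\operatorname{tr}(\mathbf K\mathbf W)-\operatorname{tr}(\mathbf K^2\mathbf S)+d\big[\bar\kappa-\log(1+\bar\kappa)\big]\\&\ge\alpha^2d\big[(1-\eta)-1+\tfrac12-o(1)\big]=(1-2\eta-o(1))\frac{2d\ell}{T}.\end{aligned}$$
This proves the claim. ∎

**Remark 3.7.** The variances above are truncated importance weights. The underlying principle, that about $\exp(\mathrm{KL})$ samples suffice to represent a tilted distribution, is that of Chatterjee and Diaconis [16].

### 3.4 Exact exponent of the largest marker

The upper and lower estimates agree to leading order on highly overcomplete source grids.

**Theorem 3.8 (Worst-case spectral information value).** *Suppose that*
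$$\ell:=\log(N/M)\to\infty,\qquad \ell=o(\min\{M,T\}),\qquad G:=\frac{2M\ell}{T}\to\infty.$$
*Fix $\eta\in(0,1)$, and put $\alpha:=2\sqrt{\ell/T}$.*

*(a) For every sequence of lead fields, with probability tending to one, all $\boldsymbol\gamma$ with $g\ge0$ satisfy*
$$g+\log(1+\kappa_1)\le(1+\eta)G.$$

*(b) Let $\mathbf B\in\mathbb R^{(M-1)\times N}$ have independent uniform unit columns, and let $h^2=(e^{(1-\eta)G}-1)/(2\alpha M)$. With probability tending to one, every Type-II estimate for $\mathbf L_{h,\mathbf B}$ satisfies*
$$\log(1+\kappa_1)\ge\zeta\ge(1-\eta)G-\log(96/\eta).$$

*Hence the worst case over lead fields is $\kappa_1=(N/M)^{(2+o(1))M/T}$.*

*Proof.* Note that $\alpha\to0$, $G=\alpha^2M/2$ and $M/T=o(G)$.

(a) Fix $\theta\in(0,1)$, and apply (3.1) with $x=M$. Its last term is $o(G)$, and $a=(1+o(1))\alpha/(1-\theta)$. For $i\ge2$, inequality (2.4) with $s=a/(1-\theta)$ gives
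$$a\omega_i-(1-\theta)\varphi(\omega_i)\le(1+o(1))\frac{\alpha^2}{2(1-\theta)^3}.$$
For $i=1$, use $\varphi(\omega_1)\ge\omega_1-1$. Summation yields
$$g+(1-\theta-a)\,\omega_1\le(1+o(1))\frac{G}{(1-\theta)^3}.$$
If $g\ge0$, then $g+\omega_1\le(1+o(1))G/(1-\theta)^4$. It remains to choose $\theta$ small.

(b) Put $V:=2\alpha M$ and $\omega:=(1-\eta)G$. All statements below hold with probability tending to one. Theorem 3.6 supplies $\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|_1\le V$ and $g_{\mathbf B}\ge(1-\eta/4)G$. For this vector, $\zeta\le\omega$. Since $\|\mathbf S\|=o(G)$ by (2.1), inequality (3.7) gives
$$g(\widehat{\boldsymbol\gamma})\ge g(\boldsymbol\gamma)\ge\eta G/2.$$

Apply (3.2) conditionally on $\mathbf B$, with $x=M$. Eventually, the coefficient of $D$ is at most $3\alpha$, and the last term is at most $\eta G/4$. Therefore
$$D(\widehat{\boldsymbol\gamma})\ge\frac{\eta G}{12\alpha}=\frac{\eta V}{48}.$$
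Now use (3.9) with $\delta=\eta/96$. Since $V/G=4/\alpha\to\infty$, the minimum in (3.9) is eventually at least $\omega+\log\delta$. ∎

**Remark 3.9.** In part (b), the fitted variance at sensor $0$ is at least $(\eta/96)e^{(1-\eta)G}$, while its empirical variance $S_{00}$ tends to one. The large marker therefore reflects no excess power at that sensor. Exact global optimization is not needed for this conclusion, because the proof applies to every fit with $g\ge\eta G/2$.

### 3.5 Sharpness in all regimes

The final result includes bounded $T$, bounded $N/M$, and small $\Delta$.

**Theorem 3.10 (Matching lower bound).** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Let $n\ge n_0$, and let $j=1$ or $1\le j\le cn/\ell_*$. Then there is a lead field in $\mathbb R^{M\times N}$ for which, with probability at least $1-\varepsilon$, every Type-II estimate satisfies*
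$$\log(1+\kappa_j)\ge c\Big(\frac\Delta j+\sqrt{\frac\Delta j}\Big).$$

*Proof.* All constants depend only on $\varepsilon$. Adding zero rows or repeating columns changes neither the attainable gains nor the nonzero markers. It therefore suffices to use at most $M$ rows and $N$ columns.

*A base lead field.* We construct $\mathbf B\in\mathbb R^{d\times N'}$ with unit columns, $d\le M-1$ and $N'\le\min\{N/2,\,ne^{\ell_*}\}$, such that with probability at least $1-\varepsilon/3$, some $\boldsymbol\gamma'$ satisfies
$$g_{\mathbf B}(\boldsymbol\gamma')\ge c_1\Delta,\qquad \|\boldsymbol\gamma'\|_1\le V:=4n\sqrt{\ell_*/T},\tag{3.11}$$
where $0<c_1\le1$.

By Theorem 3.6, there is $\delta_0\in(0,1)$ with the following property. Whenever $1/\delta_0\le\ell\le\delta_0\min\{d,T\}$ and $N'\ge de^\ell$, a gain of at least $d\ell/T$ is attainable with $\|\boldsymbol\gamma'\|_1\le4d\sqrt{\ell/T}$, with probability at least $1-\varepsilon/3$. Otherwise, a sequence of counterexamples with $\delta_0\to0$ would contradict that theorem. By Fubini's theorem, $\mathbf B$ can be chosen deterministic.

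If $\ell_*\ge4/\delta_0^2$, then $n=M$ and $N\ge Me^{\ell_*-1}$. Take $d=M-1$, $\ell=\delta_0\ell_*/2$ and $N'=\lceil de^\ell\rceil$. Then $N'\le Me^{\ell_*/2}\le N/2$, and (3.11) follows.

If $\ell_*<4/\delta_0^2$, take $\mathbf B=\mathbf I_d$ with $d=\lfloor n/2\rfloor$. Put $\rho:=1/(12\sqrt T)$. Let $\gamma_i'=\rho/(1-\rho)$ if $W_{ii}>0$, and $\gamma_i'=0$ otherwise. Then $\|\boldsymbol\gamma'\|_1\le V$, and $\psi(\rho)\le\rho^2$ gives
$$g_{\mathbf B}(\boldsymbol\gamma')\ge\sum_{i=1}^d\big[\rho(W_{ii})_+-\rho^2\big].$$
We have $\mathbb EW_{ii}=0$, $\mathbb EW_{ii}^2=2/T$ and $\mathbb EW_{ii}^4\le60/T^2$. Hölder's inequality gives $\mathbb E(W_{ii})_+\ge1/(6\sqrt T)=2\rho$. The summands are thus independent, with mean at least $\rho^2$ and variance at most $288\rho^4$. By Chebyshev's inequality, their sum is at least $d/(288T)$ with probability at least $1-1152/d$. This gives (3.11) for large $n_0$.

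*The largest marker.* Use the lead field $\mathbf L_{h,[\mathbf B,-\mathbf B]}$, where
$$h^2:=\frac{e^\omega-1}{V},\qquad \omega:=\frac{c_1}{16}\big(\Delta+\sqrt\Delta\big).$$
By (2.3), $\varphi(\omega)\le c_1\Delta/8$. By Markov's inequality, $W_{00}^2/2\le3/(\varepsilon T)\le c_1\Delta/4$ with probability at least $1-\varepsilon/3$, provided $n_0$ is large. The vector $\boldsymbol\gamma=(\boldsymbol\gamma'/2,\boldsymbol\gamma'/2)$ satisfies $[\mathbf B,-\mathbf B]\boldsymbol\gamma=\mathbf 0$ and $\zeta\le\omega$. Hence (3.8) gives
$$g(\widehat{\boldsymbol\gamma})\ge c_1\Delta/2.$$

Apply (3.2) to these $2N'$ columns, with $\ell=\ell_*+C_2$ and $x=\log(3/\varepsilon)$. For large $C_2$ and $n_0$, its last term is at most
$$\frac{16ne^{-C_2}+4\log(3/\varepsilon)}{T}\le\frac{c_1\Delta}{4}.$$
Because $1\le\ell_*\le T$, the coefficient of $D$ is at most $36(1+C_2)\sqrt{\ell_*/T}$. Thus $D(\widehat{\boldsymbol\gamma})\ge2\delta V$ for a constant $\delta\in(0,1]$. Since $V\ge4\max\{\Delta,\sqrt\Delta\}\ge\omega$, inequality (3.9) gives $\log(1+\kappa_1)\ge\delta\omega$. The total failure probability is at most $\varepsilon$.

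*The $j$th marker.* Apply the preceding construction with dimensions $\lfloor M/(2j)\rfloor\times\lfloor N/(2j)\rfloor$ and failure probability $\varepsilon/2$. For small $c$, the smaller dimension is at least $n/(4j)\ge\ell_*/(4c)$, so the construction applies. The new value of $\ell_*$ is at least half the original one. The new value of $\Delta$ is therefore at least $\Delta/(8j)$.

Form a block-diagonal lead field from $2j$ copies. The gain is additive over blocks, so a Type-II estimate restricts to a Type-II estimate on each block. The expected number of failing blocks is at most $j\varepsilon$. With probability at least $1-\varepsilon$, at least $j$ blocks succeed, and each contributes a marker of the required size. ∎

Theorems 3.3 and 3.10 identify the critical number of time samples as
$$T_*:=n\min\{\log(eN/n),M\},\qquad\text{since}\quad\Delta=\min\{T_*/T,\,n\}.$$
If $T\ge CT_*$, then for every lead field all fitted markers are below one with probability at least $1-\varepsilon$. If $T\le cT_*$ and $n$ is large, some lead field has $\kappa_1>1$ with the same probability. Table 1 summarizes the regimes.

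**Table 1.** Worst-case largest marker under noise-only measurements, for $N\ge M$ and $\log(eN/M)\le M$, so that $T_*=M\log(eN/M)$.

| Time samples | Worst-case $\kappa_1$ | Interpretation |
|---|---|---|
| $T\gg T_*$ | $\Theta(\sqrt{T_*/T})$ | All spurious directions are weakly informed. |
| $T\asymp T_*$ | $\Theta(1)$ | Spurious markers are comparable to the reference level $\kappa=1$. |
| $\log(eN/M)\le T\ll T_*$ | $e^{\Theta(T_*/T)}$ | Noise can produce strongly informed directions. |
| $T\le\log(eN/M)$ | $e^{\Theta(M)}$ | Further grid refinement does not change the order of the exponent. |

## 4. A closed-form example

The mechanism can be evaluated without simulation at the dimensions used in [5], namely $M=204$, $N=1284$ and $T=10$. Take $\mathbf B=[\mathbf I_{203},-\mathbf I_{203}]$ and $h=5$, and repeat columns to reach $N=1284$. Give the two sources in pair $i$ the variance $(S_{ii}-1)_+/2$ each, and give the repeated columns variance zero.

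For $s\sim\chi_{10}^2/10$, direct integration gives
$$\mathbb E(s-1)_+=\frac{5^5e^{-5}}{5!}\approx0.17547,\qquad \mathbb E(\log s)_+=20e^{-5}+\int_5^\infty\frac{e^{-u}}u\,du\approx0.13591.$$
The marker associated with sensor $0$ equals $h^2\|\boldsymbol\gamma\|_1$. Its mean is $25\cdot203\cdot0.17547\approx890.5$. By (3.8) and Jensen's inequality,
$$\mathbb E\,g\ge203\big[\mathbb E(s-1)_+-\mathbb E(\log s)_+\big]-\log\big(1+h^2\,\mathbb E\|\boldsymbol\gamma\|_1\big)\approx8.03-6.79.$$
The expected log evidence ratio against the true, empty model is therefore greater than $6$, although the largest marker has mean at least $890$. This calculation concerns one explicit candidate. The statements about global maximizers are Theorems 3.8 and 3.10.

## 5. Discussion and conclusion

The spectral markers of [5] describe variance reduction exactly for a given prior. After Type-II learning, however, a large marker does not by itself show that a source is present. Many small fluctuations can each improve the evidence slightly, and the fitted variances then accumulate in any sensor direction shared by their sources. The evidence penalizes this accumulation only logarithmically.

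The number of strongly informed directions is more stable than their magnitude. Since $\kappa_i>1$ implies $\rho_i>1/2$, inequality (3.6) shows that noise produces at most $O(\Delta)$ such directions, even when the largest marker is exponential in $\Delta$. Inequality (3.1) also has explicit constants. For parameters chosen in advance, any fit that violates it rejects the noise-only model at level $e^{-x}$, whichever algorithm produced the fit.

The results have several limitations. The lower bounds are worst-case statements over matrices. They do not show that an anatomical lead field is extremal, or that the large markers reported in [5] are spurious. In our construction, exponentially large markers also require a correspondingly sensitive sensor. The noise covariance is assumed known, so adaptive noise learning is not covered. Finally, for $j>1$, the bound on the $j$th marker is shown to be sharp only when $j\le cn/\ell_*$.

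In summary, the worst-case logarithmic marker created by evidence maximization from noise has order $\Delta+\sqrt\Delta$. In the regime of Theorem 3.8, its leading term is $2M\log(N/M)/T$. With fewer than of order $T_*$ time samples, reading $\kappa_i>1$ as evidence of source activity requires calibration for the particular lead field.
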